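# A direct search method for non-smooth convex functions, with cost linear in dimension plus description length

Claude

*Autonomous unpublished manuscript*

**Abstract**

A randomized direct search method that only compares function values is given. Suppose $f$ is convex and 1-Lipschitz on the unit ball of $R^n$, and is approximated to inverse polynomial accuracy by an unknown member of a known list of $2^B$ functions. The method minimizes $f$ to accuracy $\epsilon$ in $O(n\log(1/\epsilon)+B)$ comparisons. General convex functions need nearly $n^2$ function values.

The main application is to hidden partial separability. Consider a convex sum of $O(n)$ unknown piecewise polynomial elements of bounded size, with polynomially bounded coefficients. The elements need not be convex, and their variables are unknown and may overlap in any pattern. Then $O(n\log(n/\epsilon))$ comparisons suffice, which is the optimal order for $\epsilon\le 1/n$.

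Two results are proved for non-convex sums of $m$ elements. Close to a sharp minimizer, piecewise $C^2$ elements need $O(n+m)$ comparisons per digit. For possibly discontinuous piecewise polynomial elements in $r$ variables, an $\epsilon$-global minimizer on a grid $G^n$ is found with $m+|G|^r$ function values, up to logarithms. These bounds count evaluations only. A variant with arithmetic cost polynomial in $n$ and $1/\epsilon$ is given for the convex piecewise polynomial case when each variable occurs in boundedly many elements.

**keywords:** direct search, non-smooth, partial separability, comparisons, evaluation complexity.

## 1 Introduction

This paper concerns the number of function evaluations that a direct search method needs to solve
$$\min_{x\in\Omega} f(x), \tag{1}$$
where $\Omega$ is the unit ball of $R^n$, $n\ge2$, and $f$ is a non-smooth black box. A point whose value is within $\epsilon$ of the minimum is called an $\epsilon$-minimizer. Throughout, $0<\epsilon\le1/2$.

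Price, Robertson and Reale [15] combine Hooke and Jeeves polling with the DIRECT algorithm. Their method estimates from function values which variables interact, and exploits any partial separability that it finds. They prove convergence and observe an approximately linear rate. This leaves open how much can be gained from structure that is never disclosed to the algorithm.

For convex functions without structure the cost is now known up to logarithms. Protasov [17] uses $O(n^2\log n\log(1/\epsilon))$ values; see also [11]. Kerger [10], for deterministic methods, and Zhang et al. [20], for randomized ones, show that order $n^2/\log n$ values are necessary at high accuracy.

With disclosed structure one can do much better. Price and Toint [16] exploit access to individual elements. Dong et al. [4] minimize a sum of $O(n)$ small elements with a nearly linear number of oracle calls. They require known supports, convex elements, and a subgradient oracle for each element. Convexity of the elements is a real restriction, since a convex partially separable function need not have a convex decomposition [6]. For smooth functions, unknown sparsity has been used to build one quadratic model [2] or to estimate one gradient [3] cheaply.

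We consider functions
$$f=\sum_{i=1}^m f_i,\qquad f_i(x)=\max_{j\le q}\ \min_{l\le q}\ p_{ijl}(x_{S_i}),\qquad |S_i|\le r, \tag{2}$$
where the *pieces* $p_{ijl}$ are smooth. This form includes exact penalty functions of sparse problems, and the elements $|p|$ and $\min(p^2,|p|)$ used in the tests of [15]. The numbers $r$ and $q$ are constants, on which implied constants may depend. The algorithm is given bounds such as $m$, $r$ and $q$. It is given neither the sets $S_i$ nor the pieces, and it cannot evaluate an element.

One might try to fit a model to sampled values and then minimize the model. Narrow cones of descent defeat this, even for convex functions. For example, $\max(x_1,\dots,x_n)$ and $\max(0,x_1,\dots,x_n)$ differ on only a fraction $2^{-n}$ of $\Omega$, but the origin minimizes only the second.

We instead use candidate models to *predict the gradient* at the points requested by a cutting plane method. A correct prediction can be confirmed with a constant number of comparisons. Any further comparisons are paid for by discarding candidates. The costs of learning and of optimizing therefore add. The results are as follows.

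(a) A convex Lipschitz function that has a sufficiently accurate $B$-bit description, in a known code, can be minimized with $O(n\log(1/\epsilon)+B)$ comparisons (Theorem 6).

(b) For convex functions (2) with $m=O(n)$ and polynomial pieces with polynomially bounded coefficients, this is $O(n\log(n/\epsilon))$. Uniformly analytic pieces cost further logarithmic factors (Theorem 8). Proposition 12 gives the lower bound.

(c) Non-convex functions (2) with $C^2$ pieces need $O(n+m)$ comparisons per digit close to a sharp minimizer (Theorem 9).

(d) For piecewise polynomial elements, continuous or not, global search on a grid costs about as much as searching one $r$-dimensional grid, plus an additive term nearly linear in $m$ (Theorem 11).

Several ingredients are classical. They are the centre of gravity method [12, 14], learning by halving a set of candidates [1, 13], and verification by random projections [5]. Differencing a convex function at a randomly perturbed point is from [11]. Testing a proposed gradient direction of a smooth function with $O(1)$ comparisons appears in [18]. The general bound for exact learning from queries [8] is a *product* of a certificate size and a description length. What is new here is the additive bound for non-smooth optimization, and its consequences for (2).

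Sections 2 and 3 describe the algorithm and its polling subalgorithm, and Section 4 analyzes them. Section 5 treats partially separable functions. Lower bounds and limitations are discussed in Section 6, and Section 7 concludes.

## 2 The Algorithm

The analysis uses three assumptions.

**A1.** $f$ is 1-Lipschitz on $\Omega$.

**A2.** $f$ is the difference of two convex $V$-Lipschitz functions on $\Omega$, where $V\ge1$.

**A3.** There is a minimizer $x_*\in\Omega$, with value $f_*$, such that
$$\nabla f(y)^T(y-x_*)\ge\tfrac12\,(f(y)-f_*)\quad\text{for almost all }y\in\Omega.$$

Every convex 1-Lipschitz function satisfies these with $V=1$. Assumption A3 is known as quasar-convexity [9]. It is used in place of convexity so that Theorem 9 can be proved.

A *comparison* reports whether $\tilde f(x')>\tilde f(x)$. Here $\tilde f$ is a fixed function with $|\tilde f-f|\le\rho_0$, where $\rho_0$ is defined below. Thus a small amount of deterministic noise is allowed. Any strictly increasing transformation of $\tilde f$ gives the same comparisons.

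### 2.1 Advisers

**Definition 1** *An* **adviser** *is a rule which assigns a unit vector, its prediction, to each iteration number $t$ and point $y$. It is* **accurate** *at iteration $t$ if its prediction at the point $y_t$ used in that iteration lies within $\alpha$ of $\nabla f(y_t)/\|\nabla f(y_t)\|$.*

The algorithm starts with at most $2^B$ advisers, where $B\ge1$. Those not yet discarded are called *live*. Consulting an adviser costs no function evaluations. The algorithm is listed in Figure 1.

---

1. Set $K_1=(1-2\kappa)\Omega$ and $t=1$. Make every adviser live.
2. Let $c_t$ be the centroid of $K_t$. Compare it with the best earlier centroid, and retain the lower.
3. Draw $y_t$ uniformly from the cube $c_t+(\kappa/\sqrt n)[-1,1]^n$.
4. Perform polling rounds at $y_t$ until a unit vector $v_t$ is accepted.
5. Set $K_{t+1}=\{x\in K_t: v_t^T(x-c_t)\le0\}$. If $t<T$, increment $t$ and go to step 2.

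The run also halts if no adviser is live, or if more than $R$ rounds would be needed in total. It returns the best centroid.

*Figure 1: The main algorithm.*

---

### 2.2 Parameters

The parameters are defined in the following order:
$$\kappa=\frac{\epsilon}{64},\qquad T=\lceil 3n\ln(1/\kappa)\rceil,\qquad R=\lceil B\rceil+8T,\qquad J=2\lceil 8R/\kappa^2\rceil,$$
$$\alpha=\frac{\kappa}{2RJ\sqrt n},\qquad \eta=\frac{\alpha\kappa}{\sqrt n},\qquad \tau=\frac{\eta\kappa^2}{2nVTRJ},\qquad \rho_0=\frac{\eta\tau}{2}.$$
There is an absolute constant $C_0$ such that each of the last four is at least
$$\left(\frac{\epsilon}{nVB}\right)^{C_0}. \tag{3}$$
For a unit vector $d$, write $D_d\varphi(y)=(\varphi(y+\tau d)-\varphi(y))/\tau$. Since $\tau\le\kappa$, every point $y_t+\tau d$ lies in $\Omega$.

## 3 The Polling Subalgorithm

Each round works in a random plane. Two independent standard Gaussian vectors $a,b\in R^n$ are drawn, and each vector $v$ is mapped to the complex number $z(v)=v^Ta+i\,v^Tb$. Put $\theta_k=2\pi k/J$. The *sector* of $v$ is the index $k\in\{0,\dots,J-1\}$ for which $\arg z(v)\in[\theta_k,\theta_{k+1})$.

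Let $d_k$ be the unit vector along $b\cos\theta_k-a\sin\theta_k$. Then $v^Td_k$ has the sign of $\sin(\arg z(v)-\theta_k)$. To *poll* $d_k$ is to compare $\tilde f(y+\tau d_k)$ with $\tilde f(y)$. The result is taken as the sign of $\nabla f(y)^Td_k$.

If these signs are correct, polling $d_0$ shows which half of the sectors contains the gradient. Within that half, polling $d_k$ and $d_{k+1}$ shows whether the gradient's sector is less than, equal to, or greater than $k$. Contradictory results are read as 'less than'. Figure 2 uses these polls in a search weighted by the advisers.

---

1. Choose a live adviser uniformly at random, and call it the candidate. Independently draw $a$ and $b$.
2. Poll $d_0$, and discard the advisers whose predictions lie in the wrong half of the sectors.
3. Let $k$ be a median of the sectors predicted by the live advisers. Poll $d_k$ and $d_{k+1}$, and discard the advisers that disagree with the outcome. Repeat this step unless the outcome was 'equal to $k$'.
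4. If the candidate is still live, accept its prediction.

*Figure 2: One polling round.*

---

The choice of candidate has no influence on which advisers are discarded.

## 4 Convergence Results

We first show that difference quotients are reliable at a randomly placed point, and that sectors distinguish unit vectors.

**Proposition 2** *Let $\varphi$ satisfy A2. Fix $c\in(1-2\kappa)\Omega$ and a unit vector $d$, and let $y$ be uniform on $c+(\kappa/\sqrt n)[-1,1]^n$. For any $0<\tau\le\kappa$ and $\eta>0$,*
$$\Pr\left(|D_d\varphi(y)-\nabla\varphi(y)^Td|>\eta\right)\le\frac{2nV\tau}{\kappa\eta}.$$

Proof: Let $\psi$ be a convex $V$-Lipschitz function of one variable. For almost all $s$,
$$0\le\frac{\psi(s+\tau)-\psi(s)}{\tau}-\psi'(s)\le\psi'(s+\tau)-\psi'(s).$$
The integral of the right hand side over an interval is at most $2V\tau$. Hence the error for $\varphi$ has integral at most $4V\tau$ along each chord of the cube parallel to $d$.

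The area of the cube's projection onto $d^\perp$, divided by its volume, is $\|d\|_1\sqrt n/(2\kappa)\le n/(2\kappa)$. The mean error is therefore at most $2nV\tau/\kappa$, and Markov's inequality applies. $\square$

With the parameters of Section 2.2, this probability is at most $\kappa/(TRJ)$.

**Proposition 3** *Let $u$ and $v$ be unit vectors fixed before $a$ and $b$ are drawn.*

*(a) The probability that $|u^Td_k|\le2\alpha$ for some $k$ is at most $\kappa/R$.*

*(b) If $\|u-v\|\ge\kappa$, the probability that $u$ and $v$ have the same sector is at most $\kappa/R$.*

Proof: Each $d_k$ is uniform on the sphere, so $\Pr(|u^Td_k|\le s)\le s\sqrt n$. Summing over the $J$ directions gives (a).

For (b), write $v=u\cos\omega+u'\sin\omega$, where $u'$ is a unit vector orthogonal to $u$ and $\kappa\le\omega\le\pi$. If $\omega=\pi$ the sectors differ almost surely, so assume $\omega<\pi$. Rotate the complex plane so that $z(u)$ is positive. Then $z(u')=X+iY$, where $X$ and $Y$ are independent standard Gaussians, independent of $|z(u)|$. Equal sectors imply
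$$|Y|\le\tan(2\pi/J)\,\big(|z(u)|\cot\omega+X\big)\le\frac8J\left(\frac{|z(u)|}{\kappa}+|X|\right).$$
Now $\Pr(|Y|\le s)\le0.8s$, $E|z(u)|\le1.3$ and $E|X|\le0.8$. The probability is thus at most $16/(J\kappa)\le\kappa/R$. $\square$

The next result is the source of the additive bound.

**Proposition 4**

*(a) The algorithm makes at most $T+3R+2B+2$ comparisons.*

*(b) Consider any sequence of rounds applied to a live set of initial size at most $2^B$. Each round draws a uniform live candidate, discards members by a rule independent of that draw, and accepts if the candidate remains. The probability that $\lceil B\rceil+8T$ rounds leave the set non-empty but give fewer than $T$ acceptances is at most $e^{-2T}$.*

Proof: An execution of step 3 of Figure 2 which does not end its round discards at least half of the live advisers. This happens at most $B+1$ times in the whole run, at two comparisons each. The remaining polls number at most three per round, and the centroids need at most $T$ comparisons. This proves (a).

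For (b), at most $B$ rounds can discard half or more of the set without emptying it. At least $8T$ rounds therefore retain more than half. In each round, reveal the discards before revealing the candidate. A round that retains more than half then accepts with conditional probability at least $1/2$.

Consequently the probability in question is at most that of fewer than $T$ heads in $8T$ fair tosses. By Hoeffding's inequality this is at most $e^{-9T/4}$. $\square$

Call iteration $t$ *unsolved* if it is reached and $f(c_s)>f_*+\epsilon/2$ for all $s\le t$.

**Theorem 5** *Assume A1–A3. Suppose that, with probability at least $1-\kappa$, for every unsolved iteration $t$ some adviser is accurate at all of the iterations $1,\dots,t$. Then the algorithm returns an $\epsilon$-minimizer with probability at least $1-\epsilon$. It makes $O(n\log(1/\epsilon)+B)$ comparisons.*

Proof: At an unsolved iteration $f(y_t)-f_*\ge31\kappa$. So A3 gives $\nabla f(y_t)^T(y_t-x_*)\ge12\kappa$ almost surely. Let $u_t$ be the unit vector along $\nabla f(y_t)$. Using $\|y_t-x_*\|\le2$ and A1,
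$$\|\nabla f(y_t)\|\ge6\kappa\qquad\text{and}\qquad u_t^T(y_t-x_*)\ge12\kappa. \tag{4}$$

Let $Q$ be the ball of radius $\kappa$ about $(1-3\kappa)x_*$. It lies in $K_1$, and its points are within $4\kappa$ of $x_*$. If $\|v_t-u_t\|\le\kappa$, then every $x\in Q$ satisfies
$$v_t^T(x-c_t)\le u_t^T(x-c_t)+2\kappa\le u_t^T(x_*-y_t)+7\kappa<0. \tag{5}$$
Such a cut retains $Q$.

We exclude five events, each of probability at most $\kappa$.

(i) The hypothesis on the advisers fails.

(ii) Some polled direction $d$ has $|D_df(y_t)-\nabla f(y_t)^Td|>\eta$. To bound this, draw all $R$ pairs $(a,b)$ in advance. Given these and the earlier iterations, $y_t$ is uniform on its cube. Proposition 2 applies to each of the $TRJ$ combinations of an iteration and a direction.

(iii) In some round of an unsolved iteration, $|u_t^Td_k|\le2\alpha$ for some $k$. Apply Proposition 3(a) to each round, conditionally on the past.

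(iv) In some round of an unsolved iteration, the candidate's prediction has the sector of $u_t$ but is at least $\kappa$ from $u_t$. Apply Proposition 3(b) in the same way.

(v) The event of Proposition 4(b) occurs. Here $e^{-2T}\le\kappa$.

Suppose none of these occurs, and consider a round of an unsolved iteration. The observed difference quotient along $d_k$ is within $\eta+2\rho_0/\tau=2\eta$ of $\nabla f(y_t)^Td_k$. By (4) and the exclusion of (iii), the latter has modulus at least $12\kappa\alpha>2\eta$. Every poll therefore reports the correct sign, and the round retains exactly those live advisers that predict the sector of $u_t$.

Any vector within $\alpha$ of $u_t$ has the same sign as $u_t$ against every $d_k$, and so has the same sector. Thus no accurate adviser is discarded, and some adviser stays live. By the exclusion of (iv), any accepted vector satisfies (5).

If every iteration reached were unsolved, the exclusion of (v) would force all $T$ iterations to be completed, and $Q\subseteq K_{T+1}$. Grünbaum's theorem [7] states that a half-space bounded by a hyperplane through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. Hence
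$$\kappa^n\le(1-1/e)^T<e^{-T/3}\le\kappa^n,$$
which is impossible.

Some centroid therefore has value at most $f_*+\epsilon/2$. The returned point has value at most $f_*+\epsilon/2+2\rho_0\le f_*+\epsilon$. The failure probability is at most $5\kappa$, and Proposition 4(a) gives the count. $\square$

It remains to turn approximate descriptions of $f$ into advisers. We use the elementary inequality
$$\left\|\frac{w}{\|w\|}-\frac{g}{\|g\|}\right\|\le\frac{2\|w-g\|}{\|g\|}. \tag{6}$$

**Theorem 6** *Let $\mathcal H$ be a known list of at most $2^B$ arbitrary functions on $\Omega$. Let $f$ be convex and 1-Lipschitz, or more generally satisfy A1–A3. Suppose some $h\in\mathcal H$ satisfies*
$$\sup_\Omega|f-h|\le\left(\frac{\epsilon}{nVB}\right)^{C_0}.$$
*Then an $\epsilon$-minimizer of $f$ can be found with probability at least $1-\epsilon$ using $O(n\log(1/\epsilon)+B)$ comparisons.*

Proof: For each $h\in\mathcal H$ form $w_h(y)=(D_{e_1}h(y),\dots,D_{e_n}h(y))^T$, where $e_j$ is the $j$th coordinate vector. The corresponding adviser predicts the unit vector along $w_h(y)$, or $e_1$ if $w_h(y)=0$.

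Since $n\le RJ$, Proposition 2 shows that with probability at least $1-\kappa$ every quotient $D_{e_j}f(y_t)$ is within $\eta$ of the corresponding partial derivative. For the function $h$ in the statement this gives
$$\|w_h(y_t)-\nabla f(y_t)\|\le2\eta\sqrt n=2\alpha\kappa .$$
By (4) and (6), its adviser is accurate at every unsolved iteration. Theorem 5 applies. $\square$

Theorem 5 needs only the gradients met during the run to have short descriptions. This allows part of $f$ to be arbitrary. The next result covers $\ell_\infty$ penalty functions with any number of hidden sparse convex constraints.

**Corollary 7** *Let $f=f_0+\max(\varphi_1,\dots,\varphi_M)$ satisfy A1 and A3, where each $\varphi_i$ is convex, $V$-Lipschitz, and depends on at most $s$ unknown variables. Let $f_0$ satisfy A2 and lie within $(\epsilon/(nVB))^{C_1}$ of a member of a known list of $2^B$ functions, where $C_1$ is an absolute constant. Then*
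$$O\big(B+sn\log(1/\epsilon)\log(nVB/\epsilon)\big)$$
*comparisons give an $\epsilon$-minimizer with probability at least $1-\epsilon$.*

Proof: Assumption A2 holds for $f$ with constant $2V$. At almost every point, $\nabla f-\nabla f_0$ is the gradient of one $\varphi_i$. It has norm at most $V$ and at most $s$ non-zero entries. Put $Z=nVB/\epsilon$. Such vectors can be approximated within $Z^{-\beta}$ by a set $W$ with $\log|W|=O(\beta s\log Z)$.

Take one adviser for each tuple $(h,w_1,\dots,w_T)$, with $h$ in the list and $w_t\in W$. At iteration $t$ it predicts the direction of $w_h(y)+w_t$. There are at most $2^{B'}$ advisers, where $B'=B+T\log_2|W|$. Compute the parameters from $B'$ and $2V$. For a sufficiently large constant $\beta$ we have $Z^{-\beta}\le\alpha\kappa$, and then $\rho_0\ge Z^{-C_1}$ for a suitable $C_1$.

Apply Proposition 2 to $f_0$ as in Theorem 6. With probability at least $1-\kappa$, some tuple has error at most $3\alpha\kappa$ at every iteration. By (4) and (6), Theorem 5 applies. $\square$

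## 5 Partially Separable Functions

Two facts about the form (2) are used repeatedly. First, changing every piece by at most $\rho$ changes the element by at most $\rho$. Second, a piece with bounded first and second derivatives is a difference of convex Lipschitz functions on $\Omega$. The identity
$$\max(g_1-h_1,\ g_2-h_2)=\max(g_1+h_2,\ g_2+h_1)-(h_1+h_2)$$
shows that maxima, and hence minima, preserve this property. So if the first and second derivatives of the pieces are $O(A)$, then A2 holds with $V=O(mA)$.

### 5.1 Polynomial and analytic pieces

**Theorem 8** *Let $f$ have the form (2) and be convex and 1-Lipschitz, or more generally satisfy A1 and A3. Let $A\ge1$ and $Z=nmA/\epsilon$. An $\epsilon$-minimizer can be found with probability at least $1-\epsilon$, without knowledge of the sets $S_i$ or of the pieces, using*

*(a) $O(n\log(1/\epsilon)+m\log Z)$ comparisons, if the pieces are polynomials of degree at most $q$ with coefficients in $[-A,A]$;*

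*(b) $O(n\log(1/\epsilon)+m\log^{r+1}Z)$ comparisons, if each piece extends to a holomorphic function bounded by $A$ on the polydisc of radius 2.*

Proof: In both cases A2 holds with $V=O(mA)$. Put $\rho=Z^{-\beta}$, where the constant $\beta$ is chosen below.

In case (a), list all choices of the sets $S_i$, together with all coefficient values on a grid whose spacing is a small constant times $\rho/m$. Some member of this list is within $\rho$ of $f$, and $B=O(m\beta\log Z)$.

In case (b), Cauchy's estimate bounds each Taylor coefficient of total degree $k$ by $A2^{-k}$. Truncating each variable at degree $O(\beta\log Z)$ therefore changes a piece by at most $\rho/(2m)$ on $[-1,1]^r$. Rounding each remaining coefficient to $O(\beta\log Z)$ bits adds at most the same error. Hence $B=O(m(\beta\log Z)^{r+1})$.

In either case $nVB/\epsilon=O(\beta^{r+1}Z^{r+3})$. Since $Z\ge4$, a sufficiently large constant $\beta$ makes $\rho$ smaller than (3). Theorem 6 completes the proof. $\square$

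### 5.2 Sharp minimizers of non-convex functions

In this subsection $f$ is defined on all of $R^n$, and comparisons are exact. The pieces are only assumed to be $C^2$, with gradients and Hessians of norm at most $A$. Let $x_*$ be a point such that, whenever $\|x-x_*\|\le r_0$,

(S1) $f(x)\ge f(x_*)+\mu\|x-x_*\|$, where $\mu>0$; and

(S2) any piece equal to its element at $x$ is also equal to it at $x_*$.

Condition (S2) holds for small $r_0$ by continuity. For $f=\sum|p_i|$, condition (S1) holds near any zero at which the Jacobian has full column rank.

**Theorem 9** *Assume (S1) and (S2), and put $\Lambda=mA/\mu$. There is a constant $\beta$ with the following property. Given $x_0$ and $\delta_0$ with*
$$\|x_0-x_*\|\le\delta_0\le\min\{r_0/2,\ (nm\Lambda)^{-\beta}\},$$
*a point within distance $\epsilon$ of $x_*$ can be found with probability at least $9/10$ using $O((n+m)\log(1/\epsilon))$ comparisons.*

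Proof: Note that $\Lambda\ge1$, because $f$ is $mA$-Lipschitz. Suppose $\|x_k-x_*\|\le\delta=\delta_k\le\delta_0$, and consider
$$F(z)=\frac{f(x_k+\delta z)-f(x_k)}{mA\delta},\qquad z\in\Omega.$$
This is the average of $m$ elements, with pieces $(p_{ijl}(x_k+\delta z)-f_i(x_k))/(A\delta)$. These pieces have gradients of norm at most 1 and Hessians of norm at most $\delta$. So $F$ satisfies A1, and A2 with $V=O(1)$.

At almost every $y$, the gradient of each element is that of a piece equal to it at $y$. For $\|y-x_*\|\le2\delta$, condition (S2) and Taylor's theorem give
$$\nabla f(y)^T(y-x_*)\ge f(y)-f(x_*)-\tfrac12mA\|y-x_*\|^2.$$
Since $2\delta\le1/\Lambda$, condition (S1) shows that the right hand side is at least $\frac12(f(y)-f(x_*))$. Thus $F$ satisfies A3.

Next replace each piece of $F$ by its linearization at $z=0$. This changes each element by at most $\delta/2$, and leaves its values in $[-2,2]$. Clip the constant terms of the pieces to $[-4,4]$. This does not alter the truncation of any piece to $[-3,3]$. Truncation commutes with maxima and minima, so it does not alter the element either. Rounding the coefficients now gives a list, with $B=O(m\log(1/\delta))$, that approximates $F$ within $\delta$.

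Put $\gamma=1/(2C_0)$. For large $\beta$ we have
$$\delta\le\delta^{1/2}(nVB)^{-C_0}=\big(\delta^\gamma/(nVB)\big)^{C_0}.$$
Theorem 6 therefore applies with accuracy $\delta^\gamma$. It uses $O((n+m)\log(1/\delta))$ comparisons and fails with probability at most $\delta^\gamma$. On success, (S1) shows that the resulting point $x_{k+1}$ satisfies
$$\|x_{k+1}-x_*\|\le\Lambda\delta^{1+\gamma}\le\delta^{1+\gamma/2}.$$

Set $\delta_{k+1}=\delta_k^{1+\gamma/2}$, and repeat until $\delta_k\le\epsilon$. The numbers $\log(1/\delta_k)$ grow geometrically, which gives the stated total cost. For large $\beta$ the failure probabilities sum to at most $1/10$. $\square$

### 5.3 A variant with polynomial arithmetic cost

The list used in Theorem 8 is exponentially long. When the elements have bounded overlap, one short list per variable can be kept instead.

**Theorem 10** *In the setting of Theorem 8(a), suppose each variable occurs in at most $q$ elements. With probability at least $1-\epsilon$, an $\epsilon$-minimizer can be found using $O(n\log n\,\log(nA/\epsilon))$ exact function values and a number of arithmetic operations polynomial in $nA/\epsilon$.*

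Proof: Replace the centroids by the centres of Vaidya's method [19]. That method computes each centre from the earlier cuts in polynomial time. It guarantees that $T=O(n\log(n/\kappa))$ half-spaces, each having the current centre on its boundary, cannot all contain the same ball of radius $\kappa$ in $\Omega$. A centre outside $K_1$ is cut off without evaluating $f$. By (4), (5) and (6), it suffices to estimate $g=\nabla f(y_t)$ within $3\kappa^2$ at each remaining unsolved iteration.

Let $\mathcal H_j$ be a list that approximates within $\rho$ every possible sum of the elements containing $x_j$. Its length is $(nA/\rho)^{O(1)}$. Put $B=\sum_j\log_2|\mathcal H_j|$, and allow $R=T+\lceil B\rceil$ rounds. For this proof take
$$\lambda=\frac{\kappa^3}{6n^{3/2}R},\qquad \eta=\frac{\lambda}{\sqrt n},\qquad \tau=\frac{\eta\kappa^2}{6n^2VTR}.$$
As in Theorem 8, the requirement $\rho\le\eta\tau/2$ can be met with $\rho=(\epsilon/(nA))^{O(1)}$.

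A round at $y=y_t$ proceeds as follows. Let $\hat g_j$ be a median of $D_{e_j}h(y)$ over the live $h\in\mathcal H_j$. Draw $d$ uniformly from $[-1,1]^n$. For each index set $I$ in a fixed balanced bisection of $\{1,\dots,n\}$, put
$$E(I)=\sum_{j\in I}(g_j-\hat g_j)d_j .$$
One difference quotient of $f$, along the restriction of $d$ to $I$, gives an estimate of $E(I)$.

Draw all the vectors $d$ in advance, as in event (ii) of Theorem 5. Proposition 2 then shows that, with probability at least $1-\kappa$, all such estimates and all coordinate quotients in the run have error at most $\lambda$. Assume this holds.

If the estimate of $E(\{1,\dots,n\})$ has modulus at most $17n\lambda$, accept $\hat g$. If $\|g-\hat g\|>3\kappa^2$, some coordinate has error above $3\kappa^2/\sqrt n$. Conditioning on the other coordinates of $d$, the probability that $|E(\{1,\dots,n\})|\le18n\lambda$ is then at most $6n^{3/2}\lambda/\kappa^2=\kappa/R$.

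Otherwise $|E(\{1,\dots,n\})|\ge16n\lambda$. Pass repeatedly to the half whose estimate has the larger modulus. Each passage from $I$ to $I'$ gives $|E(I')|\ge|E(I)|/2-2\lambda$. The final index $j$ therefore satisfies $|g_j-\hat g_j|\ge4\lambda$.

Evaluate $D_{e_j}f(y)$, and discard each $h\in\mathcal H_j$ whose quotient differs from it by more than $\lambda$. The correct member stays live, because elements not containing $x_j$ cancel from this quotient. The median is at least $3\lambda$ from the measured value, so at least half of the live members are discarded.

There are consequently at most $B$ rejecting rounds, each using $O(\log n)$ values. The total is $O(T+B\log n)$ values, and the failure probability is at most $2\kappa$. $\square$

### 5.4 Global search on a grid

The DIRECT phase of [15] searches an $n$-dimensional box. Proposition 4(b) gives a replacement that needs neither convexity nor continuity.

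Let $G\subset[-1,1]$ be finite, with $|G|\ge2$, and let $n\ge r$. Call a function *$r$-separable* if it is a sum of functions of at most $r$ variables each.

**Theorem 11** *There is a constant $\beta$, depending only on $r$, with the following property. Let $f$ be $r$-separable on $G^n$, and within $\rho=\epsilon n^{-\beta}$ of a member of a known list of $2^B$ $r$-separable functions. Put $N=\lceil r|G|^r\ln(n|G|)\rceil+1$. With probability at least $9/10$,*
$$O\big((B+N)\log(B+N)\big)$$
*exact function values determine $f$ within $\epsilon/2$ on all of $G^n$. In particular they give an $\epsilon$-global minimizer on $G^n$.*

Proof: Fix $x^0\in G^n$. Inclusion and exclusion give $f(x)=\sum_{|S|\le r}f_S(x_S)$, where
$$f_S(x_S)=\sum_{U\subseteq S}(-1)^{|S\setminus U|}f(x_U,x^0_{U^c}).$$
There are points $y^1,\dots,y^N\in G^n$ among which every assignment of values to every $r$ coordinates occurs. Indeed, for $N$ random points the expected number of missed assignments is at most $(n|G|)^re^{-N/|G|^r}<1$.

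For $y=y^t$ and $\xi\in\{0,1\}^n$, let $x(\xi)$ take coordinate $j$ from $y$ if $\xi_j=1$, and from $x^0$ otherwise. Then $f(x(\xi))$ is a multilinear polynomial of degree at most $r$. Its coefficient of $\prod_{j\in S}\xi_j$ is $f_S(y_S)$. It is enough to estimate the coefficients of these $N$ polynomials.

Treat the points $y^t$ in turn, allowing $R=\lceil B\rceil+8N$ rounds in all. In each round draw a live candidate $h$, and evaluate $f(x(\xi))$ at $\lceil2^r\ln(20R)\rceil$ uniformly random $\xi$. Discard every function that differs from an observed value by more than $\rho$. If $h$ survives, accept it and move to the next point.

The correct member of the list is never discarded. By Proposition 4(b), all $N$ points are completed except with probability $e^{-2N}<1/20$. A candidate whose error exceeds $\rho$ on a fraction at least $2^{-r}$ of the cube survives its round with probability at most $1/(20R)$. Assume that no such candidate is accepted.

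For an accepted $h$, put $\psi(\xi)=(f-h)(x(\xi))$, and call $\xi$ good if $|\psi(\xi)|\le\rho$. For each $S$ with $|S|\le r$, some subcube in the directions $S$ contains only good points. We now use the usual argument for the minimum distance of Reed–Muller codes.

Suppose the part of $\psi$ of degree at most $k$ is bounded by $\rho_k$ on the good points. This is true for $k=r$ with $\rho_r=\rho$. An alternating sum over a good subcube bounds each coefficient of degree $k$ by $2^k\rho_k$. Removing these terms allows $\rho_{k-1}=(1+(2n)^k)\rho_k$. By downward induction, every coefficient of $\psi$ is at most $n^{\beta'}\rho$ in modulus, where $\beta'$ depends only on $r$.

Every value $f_S(x_S)$ is thus known within $n^{\beta'}\rho$. There are at most $(n+1)^r$ sets $S$, so a sufficiently large $\beta$ gives the result. $\square$

Theorem 11 applies to discontinuous elements. Suppose that in each of $m$ elements the signs of $q$ polynomials select one of several polynomial formulae. Let all degrees be at most $q$, and let the formulae have coefficients in $[-A,A]$.

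The sign patterns of one polynomial on $G^r$ correspond to the faces of an arrangement of $|G|^r$ hyperplanes in fixed dimension. There are $|G|^{O(1)}$ of them. Rounding the formulae therefore gives $B=O(m\log(nm|G|A/\epsilon))$, and the cost is $m+|G|^r$ up to logarithms. Tabulating the elements separately would take $m|G|^r$ values.

## 6 Lower Bounds and Discussion

The usual counting argument shows that Theorem 8(a) has the right order.

**Proposition 12** *Suppose a randomized method makes at most $N$ comparisons, which may also report ties. Suppose it finds an $\epsilon$-minimizer of $\|x-a\|_1/\sqrt n$ with probability at least $1/2$ for every $a\in\Omega$. Then*
$$N\ge n\log_3\frac1{e\epsilon}-1.$$

Proof: Take $a$ uniform on $\Omega$, and fix random choices for which the method succeeds with probability at least $1/2$. There are then at most $3^N$ possible outputs. Each is correct for a set of $a$ of volume at most $(2\epsilon\sqrt n)^n/n!\le(2e\epsilon/\sqrt n)^n$. The volume of $\Omega$ is at least $(2/\sqrt n)^n$. Hence $3^N(e\epsilon)^n\ge1/2$. $\square$

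These functions have the form (2) with $m=n$, $r=1$ and $q=2$. So for large $n$, with $n\le m=O(n)$, $q\ge2$, $A$ polynomial in $n$, and $\epsilon\le1/n$, the class in Theorem 8(a) has comparison complexity $\Theta(n\log(1/\epsilon))$. Up to a constant factor, an arbitrary hidden interaction pattern is no harder than known complete separability.

The term $B$ in Theorem 6 is also needed, up to logarithms, even if exact values are available. For large $d$ and $\epsilon\le d^{-1/2}$, Zhang et al. [20] show that randomized methods need order $d^2/\log d$ values on the unit ball of $R^d$. Their hard functions are maxima of $O(d)$ linear functions of bounded norm. For $d\le n$ these can be regarded as functions on $\Omega$, and they have descriptions with $B=O(d^2\log(n/\epsilon))$. Conversely, Theorem 6 shows that any family giving a nearly quadratic lower bound for randomized methods at inverse polynomial accuracy must have nearly quadratic description length.

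The results have the following limitations.

- Except in Theorem 10, the arithmetic cost can be exponential. Even in Theorem 10 the degree of the polynomial is large. No numerical performance is claimed.
- The step $\tau$ and the permitted noise are high inverse powers of $nVB/\epsilon$. No attempt has been made to reduce these powers.
- Theorem 8 requires regularity of the pieces. Sums of arbitrary convex elements need not have short descriptions, and no nearly linear bound is proved for them here. Corollary 7 covers such elements only when they enter through a maximum.

## 7 Conclusion

On convex Lipschitz functions with a sufficiently accurate description in a known code, a direct search method can match the iteration count of the centre of gravity method, apart from one additive charge proportional to the description length.

For convex sums of $O(n)$ small piecewise polynomial elements with polynomially bounded coefficients, this replaces the nearly quadratic general bound by $O(n\log(n/\epsilon))$ comparisons. That order is optimal at high accuracy, and it requires no knowledge of which variables interact. The same accounting gives $O(n+m)$ comparisons per digit close to sharp minimizers of non-convex piecewise $C^2$ sums, and an additive cost for global grid search on piecewise polynomial sums. In terms of evaluations, these results confirm the premise of [15] that partial separability can be exploited without being supplied.
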